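# Screening, robustness and efficient estimation for process regression with independent t errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data from the model, the posterior of Gaussian process regression with independent Student-t errors is shown to be local in every dimension, at every noise level and for every degree of freedom. Distant observations are screened off exponentially fast, and for Matérn kernels this holds uniformly over all designs. On separated designs, arbitrary outliers have only a local effect, and the degree of freedom and the kernel parameters can be estimated efficiently.

**Keywords:** Student-t errors; Self-decomposability; Screening effect; Outliers; Maximum a posteriori

## 1. Introduction

Given responses at sites $x_1,\dots,x_n\in\mathbb R^d$, consider the process regression model
$$y_i=f(x_i)+\varepsilon_i,\tag{1.1}$$
where $f$ has a Gaussian process prior with kernel $k$, and the errors are independent of $f$ and of each other. The case of main interest is $\varepsilon_i\sim\sigma t_\nu$, with degree of freedom (DF) $\nu>0$.

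With Gaussian errors the predictor is linear in the responses, so one outlier can move it without bound. The extended t-process regression model of Wang, Shi and Lee (2017) gives $f$ and the errors a common random scale, and Wang, Li and Shi (2018) estimate its DF by maximum a posteriori (MAP). At fixed hyper-parameters its predictor is still linear. The latter authors name independent errors as the better model, and leave it open because of the integrals involved. Model (1.1) with t errors was used by Neal (1997) and is also proposed at the end of Wang, Noh, Lee and Shi (2017). Its likelihood is an $n$-dimensional integral, and its posterior can be multimodal (Jylänki et al., 2011).

The obstacle to a theory is dependence under the posterior. Conditioning on noisy observations can destroy the mixing of a random field (Rebeschini and van Handel, 2015). In (1.1), rejecting one response as an outlier changes the evidence about its neighbours, and this can propagate. Section 3 gives data for which one response moves the predictions over an arbitrarily large domain.

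This paper shows that such propagation does not occur through data that follow the model. Neither log-concavity nor a weak signal is assumed.

(a) Discarding all responses beyond distance $R$ increases the Bayes risk by a factor of at most $\coth^2(\kappa R)$. For Matérn kernels, $\kappa$ does not depend on the design, $n$, $\sigma$ or $\nu$.

(b) On separated designs, a prediction barely changes when all responses beyond distance $R$ are replaced by arbitrary values. Any $m$ given outliers have total effect $O(m)$ on the $n$ predictions, which is the optimal order.

(c) On such designs, under an identifiability condition, the MAP and maximum likelihood estimators of the DF, the scale and the kernel parameters are asymptotically normal and efficient.

For Gaussian data, screening was studied by Stein (2002, 2011). Schäfer et al. (2021) obtain exponential bounds for exact Gaussian observations on homogeneous designs, at the finer scale of the design spacing. El Alaoui and Montanari (2021) show that local estimation of discrete labels on amenable graphs is nearly optimal on average, given a little side information. Robustness results for t likelihoods let outliers tend to infinity at fixed $n$ (O'Hagan, 1979; Gagnon and Hayashi, 2023). Asymptotic normality of the likelihood estimator is known for Gaussian errors (Mardia and Marshall, 1984; Qaqish et al., 2026) and for hidden Markov chains (Bickel et al., 1998), and consistency is known for hidden Gibbs fields (Comets and Gidas, 1992). None of these results gives (a), (b) or (c).

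The proofs rest on self-decomposability of the t distribution (Halgreen, 1979), a property used by Lehmann (1988) to compare location experiments of different scales. Here the signal and the errors are shrunk together by a factor that varies in space, and fresh noise restores their joint law. The choice of this factor is related to the exponential weights of Combes and Thomas (1973). Part (b) also draws on disagreement couplings (van den Berg and Maes, 1994), on bounding couplings by entropy (Marton, 1996), and on the comparison of bulk and boundary entropy in Holley and Stroock (1977).

Section 2 describes the model and states the results. Section 3 gives two examples on the role of the assumptions, and Section 4 concludes. The proofs are in the Supplementary Material.

## 2. Methodology

### 2.1. Independent error model

Let $V=\{1,\dots,n\}$ and $f=(f_i)_{i\in V}\sim N(0,K)$, where $f_i=f(x_i)$. Responses are observed for $i\in O\subset V$, and the other sites are prediction sites. Distances are in the maximum norm. Write $D[\cdot\|\cdot]$ for the Kullback–Leibler divergence and $\mathrm{TV}$ for the total variation distance.

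An error $\varepsilon$ is *self-decomposable* if for every $a\in[0,1]$ there is a variable $\zeta$, independent of $\varepsilon$, such that $a\varepsilon+\zeta$ has the law of $\varepsilon$. Every t distribution has this property. So do the Gaussian, Laplace, logistic and stable laws, and the zero error of an exact observation. Throughout this section the errors are self-decomposable, and their laws may differ between sites.

The following conditions are used, with a constant $\Lambda\ge1$ that may be arbitrarily large.

**(C1)** The sites are distinct, and $k$ is a Matérn kernel. That is, its spectral density is proportional to $(1+\xi^\top\Omega\xi)^{-s}$, with $s>d/2$ and $\Omega$ positive definite.

**(C2)** Every unit cube contains at most $\Lambda$ sites, the eigenvalues of $K$ are at least $1/\Lambda$, and $|K_{ij}|\le\Lambda e^{-|x_i-x_j|/\Lambda}$.

**(C3)** Each $\varepsilon_i$ has a positive density $p_i$, and $\log p_i$ is $\Lambda$-Lipschitz.

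Condition (C2) holds for squared exponential and Matérn kernels when the distances between sites are bounded below (Wendland, 2005, Theorem 12.3). If the kernel has a nugget, bounded density of the sites is enough. For $\sigma t_\nu$, the Lipschitz constant in (C3) is $(\nu+1)/(2\sigma\sqrt\nu)$.

### 2.2. Estimation procedure

Under (C3), the posterior and the predictor for a data vector $z\in\mathbb R^O$ are
$$\pi_z(df)\propto e^{-f^\top K^{-1}f/2}\prod_{i\in O}p_i(z_i-f_i)\,df,\qquad \mu_i(z)=\int f_i\,\pi_z(df).\tag{2.1}$$
The marginal of $\pi_z$ on $A\subset V$ is denoted by $\pi_z^A$.

For parameter estimation, take $O=V$, $\varepsilon_i\sim\sigma t_\nu$ and $K=K(\beta)$. Let $\theta=(\nu,\sigma,\beta)$ range over a compact box $\Theta$ on which $\nu,\sigma>0$, and let $p_\theta$ be the density of $y$. The MAP estimator $\hat\theta_n$ maximizes $p_\theta(y)\varpi(\theta)$, where $\varpi$ is a fixed continuous positive prior density on $\Theta$. A constant $\varpi$ gives maximum likelihood. The kernel family is required to be smooth and identifiable.

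**(C4)** Condition (C2) holds for all $n$ and $\beta$ with the same $\Lambda$. The derivatives of $K_{ij}(\beta)$ up to order three are continuous and bounded by $\Lambda e^{-|x_i-x_j|/\Lambda}$, and
$$\sum_{|x_i-x_j|\le\Lambda}\{K_{ij}(\beta)-K_{ij}(\beta')\}^2\ge n|\beta-\beta'|^2/\Lambda.$$

For example, (C4) holds for the kernel $v\exp\{-\frac12\sum_q w_q(x_q-x_q')^2\}$ on a growing cubic grid, with $v$ and the $w_q$ in compact subintervals of $(0,\infty)$.

### 2.3. Prediction, robustness and efficiency

Let $B\subset V$ be nonempty, and let $N\subset V$ contain every site at distance less than $R$ from $B$. Define
$$\mathcal L=\sigma(y_j:j\in O\cap N),\qquad \mathcal G=\sigma(y_O,\ f_{V\setminus N}).$$
Thus $\mathcal L$ holds the nearby responses, while $\mathcal G$ holds all responses and the true function at all distant sites.

**Theorem 1.** *Assume (C1) or (C2). There is $\kappa>0$, depending only on $(d,s,\Omega)$ or on $(d,\Lambda)$ respectively, such that the following hold for all self-decomposable errors and all $R\ge2$.*

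*(i) For every $i\in B$,*
$$E\{f_i-E(f_i|\mathcal L)\}^2\le\coth^2(\kappa R)\,E\{f_i-E(f_i|\mathcal G)\}^2.$$

*(ii) If the errors in $B\cap O$ satisfy (C3), then*
$$E\,D[P(f_B\in\cdot\,|\mathcal G)\,\|\,P(f_B\in\cdot\,|\mathcal L)]\le|B|\log\coth(\kappa R).$$

*(iii) Let $O=V$ and $A_i=\{j<i:|x_j-x_i|<R\}$. The density $p$ of $y$ satisfies*
$$D\Big[p(y)\,\Big\|\,\prod_{i=1}^np(y_i|y_{A_i})\Big]\le n\log\coth(\kappa R).$$

Note that $\log\coth(\kappa R)\sim2e^{-2\kappa R}$. Under (C2), prediction within a factor $1+\delta$ of the Bayes risk therefore needs integrals of dimension only $O(\log^d(1/\delta))$, whatever $n$ is. Part (iii) justifies the approximation of Vecchia (1988) for these non-Gaussian data, in any ordering.

Theorem 1 averages over the distant data, so it says nothing about outliers that do not follow the model. The next result allows the distant data to be arbitrary. For a point $x$, put $V_r=\{j:|x_j-x|\le r\}$.

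**Theorem 2.** *Assume (C2) and (C3), and let $y$ follow (1.1) with self-decomposable errors. There are $c,C>0$, depending only on $d$ and $\Lambda$, such that the following hold.*

*(i) For every $x\in\mathbb R^d$ and $R\ge0$,*
$$E\sup_{z:\ z=y\text{ on }O\cap V_R}\mathrm{TV}\big(\pi_z^{V_{R/2}},\pi_y^{V_{R/2}}\big)\le C\exp\{-cR^{1/(d+1)}\}.$$

*(ii) For every $J\subset O$ and $i\in V$,*
$$E\sup_{z:\ z=y\text{ off }J}|\mu_i(z)-\mu_i(y)|\le C\exp\{-c\,\mathrm{dist}(x_i,J)^{1/(d+1)}\}.$$
*The sum of these expectations over $i$ is at most $C|J|$.*

*(iii) For $1\le m\le n$,*
$$E\sup_{z:\ \#\{j:z_j\ne y_j\}\le m}\ \sum_{i=1}^n|\mu_i(z)-\mu_i(y)|\le Cm\{\log(en/m)\}^{d(d+1)}.$$

The order $|J|$ in (ii) is attained already for diagonal $K$. If each response is independently corrupted with probability $\epsilon$, then (ii) bounds the expected change of every prediction by $C\epsilon$. In (iii), both the positions and the values of the outliers may be chosen after seeing the data.

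**Theorem 3.** *Assume (C4), and let the true value $\theta_0$ be interior to $\Theta$. Let $\mathcal I_n$ be the Fisher information of $y$ at $\theta_0$. For large $n$, the eigenvalues of $\mathcal I_n/n$ are bounded away from $0$ and $\infty$. The model is locally asymptotically normal at $\theta_0$, and*
$$\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)=\mathcal I_n^{-1/2}\nabla\log p_{\theta_0}(y)+o_P(1)\ \xrightarrow{d}\ N(0,\mathrm{Id}).$$

In particular, the DF is estimated efficiently at rate $n^{-1/2}$ from a single curve or surface, and the probability of over-estimating it tends to $1/2$.

## 3. Examples

### 3.1. Errors that are not self-decomposable

Theorem 1 fails for general independent errors. Take $k(x,x')=e^{-|x-x'|}$ and a grid of mesh $\delta$ on $[0,R]$. Observe $f(R)$ exactly, and let the other errors be uniform on the integers in $[-\delta^{-2},\delta^{-2}]$.

As $\delta\to0$, with probability tending to one all increments of $f$ are smaller than $1/2$ and can be read from $y$ modulo 1. Hence the Bayes risk for $f(0)$ tends to zero.

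Now omit the site $R$. Adding 1 to $f$ and subtracting 1 from the errors leaves the data unchanged. This shift changes the law of $f$ by a bounded divergence, and the law of the errors by $O(\delta)$ in total variation. So the local risk stays bounded away from zero.

### 3.2. Data on which one response has a global effect

The expectation in Theorem 2 cannot be replaced by a supremum over $y$, even for t errors. Let $g$ be a centred Gaussian field on a square in $\mathbb Z^2$ with precision matrix $\gamma(5\,\mathrm{Id}-\mathsf A)$, where $\mathsf A$ is the adjacency matrix. Put three sites at each point $x$. At each of them let $f$ equal $g_x$ plus an independent $N(0,\sigma^2)$ nugget, and observe two of the three with errors $\sigma t_\nu$. Conditions (C2) and (C3) hold uniformly in the size of the square.

Let the two responses be $+1$ and $-1$ at every point. The posterior of $g$ is then proportional to $\exp(\gamma\sum_{x\sim x'}g_xg_{x'})\prod_x\rho(dg_x)$, where
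$$\rho(dg)\propto e^{-5\gamma g^2/2}\,\bar p(g-1)\,\bar p(g+1)\,dg$$
and $\bar p$ is the density of nugget plus error. By symmetry, all predictions at unobserved sites are zero.

The unnormalized mass of $\rho$ is of order $\sigma^\nu$ near $\pm1$ and $O(\sigma^{2\nu})$ elsewhere. So for small $\sigma$ we have $\rho([\sqrt2a,\infty))\ge\rho([0,a])$ with $a=1/2$. Under this condition, Wells' inequality (Bricmont et al., 1981) bounds the two-point function below by that of the Ising model with spins $\pm a$. Fixing $\gamma$ large and then $\sigma$ small gives $E(g_xg_{x'})\ge c>0$ for all $x,x'$.

Change the response $-1$ at one point $x'$ to $+1$. This multiplies the posterior by $W(g_{x'})$, where $W(g)=\bar p(g-1)/\bar p(g+1)$. The function $W$ is bounded, and its odd part is continuous and positive for $g>0$. Given the absolute values of the field, the signs are nonnegatively correlated by Griffiths' inequality. By Lemma 3 below, the event $\eta\le|g_{x'}|\le1/\eta$ contributes at least $c/2$ to $E(g_xg_{x'})$ for a small fixed $\eta$. Hence $E\{g_xW(g_{x'})\}\ge c'>0$. One response has moved all $n/3$ predictions at unobserved sites by a fixed amount.

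## 4. Conclusions

Independent t errors remove the closed form of process regression, but the posterior remains local. Locality gives low-dimensional prediction formulas, confines the effect of outliers, and leads to efficient estimation of the DF.

The results have limits. Theorems 2 and 3 concern growing domains, and Theorem 2 keeps the hyper-parameters fixed. Kernels that do not decay, such as a linear component, are not covered. A t-process prior on $f$ is covered only conditionally on its scale. The exponential order in Theorem 1 is optimal, as one exact observation of an Ornstein–Uhlenbeck process shows. Whether the exponent $1/(d+1)$ in Theorem 2 can be raised to 1 is left open.

## Supplementary Material

Constants $c,C>0$ may change from line to line and never depend on $n$. Put $\Gamma=K^{-1}$.

**Lemma 1.** *In the setting of Theorem 1, there are $a_i\in[0,1)$ with $a_i=0$ off $N$ and $a_i\ge\tanh(\kappa R)$ on $B$, such that $K-MKM$ is positive semidefinite for $M=\mathrm{diag}(a_i)$.*

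*Proof.* Under (C2), let $u_i=\kappa\{R-\mathrm{dist}(x_i,B)\}_+$ and $a_i=\tanh u_i$. Then
$$(K-MKM)_{ij}=\frac{K_{ij}\cosh(u_i-u_j)}{\cosh u_i\cosh u_j}.$$
Since $|u_i-u_j|\le\kappa|x_i-x_j|$, the symmetric matrix with entries $K_{ij}\{\cosh(u_i-u_j)-1\}$ has absolute row sums at most $C\kappa^2\le1/\Lambda$ for small $\kappa$. Adding it to $K$ gives a positive semidefinite matrix, which proves the claim.

Under (C1), take a smooth probability density $\phi$ supported in $\{|x|\le1/2\}$ and put
$$u=2\kappa\,\phi*\{R-\tfrac12-\mathrm{dist}(\cdot,B)\}_+,\qquad a_i=\tanh u(x_i).$$
Then $u$ vanishes at distance at least $R$ from $B$, and $u\ge2\kappa(R-1)\ge\kappa R$ on $B$. Its derivatives of orders $1,\dots,l=\lceil s\rceil$ are bounded by $C\kappa$.

After a linear change of coordinates, the reproducing kernel Hilbert space of $k$ is $H^s$, with squared norm proportional to $\int(1+\xi^\top\xi)^s|\hat g(\xi)|^2d\xi$. For the integer $l$, the corresponding squared norm is $\sum_{|\alpha|\le l}c_\alpha\|\partial^\alpha g\|_2^2$ with $c_\alpha>0$. Let $g\in H^l$ and $w=g/\cosh u$. For $\kappa\le1$, Leibniz' rule gives
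$$e^{\mp u}\partial^\alpha(e^{\pm u}w)=\partial^\alpha w+r_\alpha^\pm,\qquad\|r_\alpha^\pm\|_2\le C\kappa\|w\|_{H^l}.$$
Therefore, for small $\kappa$,
$$\|g\|_{H^l}^2-\|g\tanh u\|_{H^l}^2=\langle e^uw,e^{-u}w\rangle_{H^l}\ge(1-C\kappa)\|w\|_{H^l}^2\ge0.$$
So multiplication by $\tanh u$ is a contraction on $H^l$. It is also a contraction on $L^2$, and hence on $H^s$ by interpolation. Its adjoint on $H^s$ maps $k(\cdot,x_i)$ to $a_ik(\cdot,x_i)$. Applying the adjoint to $\sum_iv_ik(\cdot,x_i)$ gives $v^\top MKMv\le v^\top Kv$. ∎

**Proof of Theorem 1.** Take $\xi\sim N(0,K-MKM)$, and take $\zeta_i$ such that $a_i\varepsilon_i+\zeta_i$ has the law of $\varepsilon_i$. Choose these independent of each other and of $(f,\varepsilon)$. Define
$$f_i'=a_if_i+\xi_i,\qquad y_i'=f_i'+(a_i\varepsilon_i+\zeta_i)=a_iy_i+\xi_i+\zeta_i.$$
Then $(f',y')$ has the law of $(f,y)$. Let $\mathcal G'=\sigma(y'_O,f'_{V\setminus N})$ and $\mathcal H=\sigma(\mathcal L,\xi,\zeta)$. Because $a_i=0$ off $N$, we have $\mathcal G'\subset\mathcal H$. Hence
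$$E\,\mathrm{Var}(f_i|\mathcal G)=E\,\mathrm{Var}(f_i'|\mathcal G')\ge E\,\mathrm{Var}(f_i'|\mathcal H)=a_i^2\,E\,\mathrm{Var}(f_i|\mathcal L),$$
which proves (i).

For (ii), write $h$ for differential entropy and $I$ for mutual information. By (C3), $I(f_i;y_i)\le E\,D[p_i(\cdot-f_i)\|p_i]\le\Lambda E|f_i|$ for $i\in B\cap O$. Since $K$ is nonsingular,
$$I(f_B;\mathcal L)\le I(f_B;f_{V\setminus B})+\sum_{i\in B\cap O}I(f_i;y_i)<\infty.$$
So $h(f_B|\mathcal L)$ is finite, and as before
$$h(f_B|\mathcal G)=h(f_B'|\mathcal G')\ge h(f_B'|\mathcal H)=h(f_B|\mathcal L)+\sum_{i\in B}\log a_i.$$
The left side of (ii) equals $h(f_B|\mathcal L)-h(f_B|\mathcal G)$, so (ii) follows.

By the chain rule, the divergence in (iii) is $\sum_iI(y_i;y_{<i}|y_{A_i})$. Each term is at most $I(f_i;y_{<i}|y_{A_i})$. Apply (ii) with $B=\{i\}$, $N=\{j:|x_j-x_i|<R\}$ and $O=\{1,\dots,i-1\}$. ∎

**Lemma 2.** *Assume (C2).*

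*(a) $|\Gamma_{ij}|\le Ce^{-c|x_i-x_j|}$.*

*(b) There is a constant $\tau\ge1$ such that $E\prod_lg_l\le\prod_l(Eg_l^\tau)^{1/\tau}$ whenever the $g_l\ge0$ are functions of $(f,\varepsilon)$ on disjoint sets of sites.*

*(c) If $g$ and $g'$ are functions of $(f,\varepsilon)$ on sets at distance at least $r>0$, then $|\mathrm{Cov}(g,g')|\le Ce^{-cr}\|g\|_2\|g'\|_2$.*

*Proof.* (a) Fix $j$ and let $T=\mathrm{diag}(e^{c|x_i-x_j|})_{i\in V}$. For small $c$, the row and column sums give $\|TKT^{-1}-K\|\le1/(2\Lambda)$. Hence $\|T\Gamma T^{-1}\|\le2\Lambda$, and the $(i,j)$ entry of this matrix is $e^{c|x_i-x_j|}\Gamma_{ij}$.

In (b) and (c), the errors can be integrated out first, by Jensen's inequality. Theorem 1(i) of Chen et al. (2015) gives the inequality in (b) for jointly Gaussian vectors whose covariance matrix is at most $\tau$ times its block diagonal part. This holds for $\tau\ge\Lambda\|K\|$, and $\|K\|\le C$. For (c), the maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation (Kolmogorov and Rozanov, 1960). For the sets $A,A'$ in question, this is at most $\Lambda\|K_{A,A'}\|\le Ce^{-cr}$. ∎

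**Lemma 3.** *Under (C2) and (C3), $\int e^{tf_i}d\pi_z\le e^{C(|t|+t^2)}$ for all $O$, $z$, $i$ and real $t$.*

*Proof.* Let $w(f)=\prod_{j\in O}p_j(z_j-f_j)$, and let $K_i$ be the $i$th column of $K$. With expectations under the prior,
$$E\{e^{tf_i}w(f)\}=e^{t^2K_{ii}/2}Ew(f+tK_i)\le e^{t^2K_{ii}/2+\Lambda|t|\sum_j|K_{ij}|}\,Ew(f).\qquad∎$$

**Proof of Theorem 2.** For (i), we may take $x=0$ and $R$ large. Let $Y=y_{O\cap V_R}$, and let $\pi$ be the posterior given $Y$ alone. Let $z(Y)$ be any measurable extension of $Y$ to $O$, and put $\tilde\pi=\pi_{z(Y)}$. Denote by $P$ and $Q$ the laws of $(Y,f)$ when $f$ is drawn from $\pi$ and from $\tilde\pi$. Thus $P$ is the law under the model.

For $A\subset V_R$, the conditional density of $f_A$ given $(Y,f_{V\setminus A})$ is the same under $P$ and $Q$. It is proportional to
$$e^{-f^\top\Gamma f/2}\prod_{i\in A\cap O}p_i(y_i-f_i).\tag{S.1}$$
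For $r\le R$ define
$$H(r)=E\,D[\tilde\pi^{V_r}\|\pi^{V_r}].$$
This is the divergence between the laws of $(Y,f_{V_r})$ under $Q$ and $P$, and it is nondecreasing in $r$. A *coupling* is a triple $(Y,f,\tilde f)$ with $(Y,f)\sim P$ and $(Y,\tilde f)\sim Q$. For a coupling, put $\delta_j=\Pr(f_j\ne\tilde f_j)$.

*Step 1: disagreements near the boundary control $H$.* We show that, for every coupling and every $L\ge1$,
$$H(r)\le C\sum_{i\in V_r,\ j\notin V_r}|\Gamma_{ij}|\,(L\delta_j+e^{-cL}).\tag{S.2}$$
Let $\lambda$ and $\tilde\lambda$ be the laws (S.1) on $A=V_r$ with outside values $f$ and $\tilde f$. Let $v$ and $\tilde v$ be their mean vectors. Their conditional expectations given $Y$ are $\pi^{V_r}$ and $\tilde\pi^{V_r}$, so joint convexity gives $H(r)\le E\,D[\tilde\lambda\|\lambda]$. The two laws differ by a linear exponential tilt. Therefore
$$D[\tilde\lambda\|\lambda]+D[\lambda\|\tilde\lambda]=\sum_{i\in V_r,\ j\notin V_r}\Gamma_{ij}(f_j-\tilde f_j)(\tilde v_i-v_i).$$
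By Lemma 3 and Jensen's inequality, $f_j,\tilde f_j,v_i,\tilde v_i$ have uniformly sub-Gaussian tails. So $|(f_j-\tilde f_j)(\tilde v_i-v_i)|$ has uniformly exponential tails. It vanishes when $f_j=\tilde f_j$, so its mean is at most $L\delta_j+Ce^{-cL}$. This proves (S.2). Taking $L=1$ also gives $H(R)\le CR^d$.

*Step 2: $H$ controls disagreements in the bulk.* We show that for $r\le R$ and $L\ge2$ there is a coupling with
$$\sum_{j\in V_{r-3L}}\delta_j\le CL^{d-1}H(r)+CR^de^{-cL}.\tag{S.3}$$

Tile $\mathbb R^d$ by cubes of side $L$, indexed by $b\in\mathbb Z^d$, and identify a cube with its sites. Let $N_b$ and $N_b^+$ be the unions of the $3^d$ and $5^d$ cubes centred at $b$. Call $b$ *inner* if the region $N_b^+$ lies in $[-r,r]^d$. The inner cubes cover $V_{r-3L}$.

Colour the inner cubes by their residues modulo 3, and list them colour by colour. Let $S_b$ be the union of the inner cubes in $N_b$ that precede $b$. All of these have earlier colours than $b$. Consider two laws for $f_b$:

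- $q_b$, its conditional law under $P$ given $(y_{O\cap N_b},f_{S_b})$;
- $\lambda_b$, its conditional law given $(Y,f_{S_b},f_{V\setminus N_b})$.

By (S.1), the kernel $\lambda_b$ is the same under $P$ and $Q$. Put $\eta_b=\mathrm{TV}(\lambda_b,q_b)$. Apply Theorem 1(ii) with $B=b$, $N=N_b$, radius $L$ and exact observations on $S_b$. The noisy responses on $S_b$ are then irrelevant. Pinsker's inequality gives
$$E_P\eta_b\le Ce^{-cL}.\tag{S.4}$$

To transfer this bound to $Q$, we first make $\eta_b$ local. Let $\lambda_b^0$ be the kernel $\lambda_b$ evaluated with $f_j=0$ for $j\notin N_b^+$. Then $\eta_b^0=\mathrm{TV}(\lambda_b^0,q_b)$ depends only on the variables in $N_b^+$. With $A=N_b\setminus S_b$, setting the distant values to zero tilts (S.1) by $e^X$, where
$$X=\sum_{i\in A,\ j\notin N_b^+}\Gamma_{ij}f_if_j.$$
The absolute values of these coefficients sum to at most $Ce^{-cL}$. Under either $P$ or $Q$, Jensen's inequality and Lemma 3 give, for large $L$,
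$$E\,D[\lambda_b\|\lambda_b^0]\le\log Ee^X-EX\le Ce^{-cL}.$$
Hence, for all $L\ge2$,
$$E_P|\eta_b-\eta_b^0|+E_Q|\eta_b-\eta_b^0|\le Ce^{-cL}.\tag{S.5}$$

Within one residue class modulo 5, the sets $N_b^+$ are disjoint. Take $t=c'L$ with $c'$ small. Since $0\le\eta_b^0\le1$, Lemma 2(b), (S.4) and (S.5) give, for sums over such a class,
$$\log E_P\exp\Big(t\sum_b\eta_b^0\Big)\le\sum_b\frac1\tau\log(1+e^{\tau t}E_P\eta_b^0)\le CR^de^{-cL}.$$
Every bounded function $g$ of $(Y,f_{V_r})$ satisfies $E_Qg\le H(r)+\log E_Pe^g$. Apply this to $g=t\sum_b\eta_b^0$ and add over the $5^d$ classes. With (S.4) and (S.5), this gives
$$\sum_{b\text{ inner}}(E_P\eta_b+E_Q\eta_b)\le CH(r)/L+CR^de^{-cL}.\tag{S.6}$$

Now construct the coupling. Draw $Y$ and visit the inner cubes in order. At $b$, couple maximally the $P$-law of $f_b$ given $Y$ and the earlier values of $f$, and the $Q$-law of $\tilde f_b$ given $Y$ and the earlier values of $\tilde f$. At the end, complete each vector from its own conditional law.

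All earlier cubes lie in $S_b\cup(V\setminus N_b)$. So each of the two laws used at $b$ is a conditional expectation of $\lambda_b$, and its distance from $q_b$ is at most the corresponding conditional expectation of $\eta_b$. If $f=\tilde f$ on $S_b$, the two values of $q_b$ coincide. Thus the event
$$F_b=\{f_{S_b}=\tilde f_{S_b},\ f_b\ne\tilde f_b\}$$
has probability at most $E_P\eta_b+E_Q\eta_b$.

If $f_b\ne\tilde f_b$ and $F_b$ fails, there is a disagreement in an adjacent cube of an earlier colour. Repeating this argument, $F_{b'}$ occurs for some $b'$ within $3^d$ steps of $b$. Each cube has at most $CL^d$ sites, so the left side of (S.3) is at most $CL^d\sum_b\Pr(F_b)$. Now (S.6) proves (S.3).

*Step 3: iteration.* Let $\ell$ be a positive integer with $r'=r+\ell+4L\le R$, and use the coupling of Step 2 at radius $r'$. Average (S.2) over the radii $r,r+1,\dots,r+\ell-1$. A pair $(i,j)$ appears for at most $|x_i-x_j|+1$ of these radii. Pairs with $j\notin V_{r+\ell+L}$ have $|x_i-x_j|>L$. By Lemma 2(a), monotonicity of $H$ and (S.3),
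$$H(r)\le\frac{CL}{\ell}\sum_{j\in V_{r+\ell+L}}\delta_j+CR^de^{-cL}\le\frac{C_1L^d}{\ell}H(r')+CR^de^{-cL}.$$
Choose $\ell=\lceil2C_1L^d\rceil$ and $L=R^{1/(d+1)}$. The coefficient of $H(r')$ is then at most $1/2$, and $r'-r\le CL^d$. Starting from $R/2$, we can iterate $\lfloor cL\rfloor$ times without exceeding $R$. Since $H(R)\le CR^d$,
$$H(R/2)\le CR^d(2^{-cL}+e^{-cL})\le C\exp\{-cR^{1/(d+1)}\}.$$

Pinsker's inequality gives a bound of the same form for $E\,\mathrm{TV}(\tilde\pi^{V_{R/2}},\pi^{V_{R/2}})$. This distance is continuous in $z$, so its supremum over extensions of $Y$ can be taken over rational values. A measurable $z(Y)$ therefore attains the supremum up to any tolerance. Since $y$ is itself an extension of $Y$, the triangle inequality proves (i).

*Step 4: predictions.* By Lemma 3 and the Cauchy–Schwarz inequality, $|\mu_i(z)-\mu_i(y)|\le C\,\mathrm{TV}(\pi_z^{\{i\}},\pi_y^{\{i\}})^{1/2}$. Part (ii) follows from (i) with $x=x_i$ and $R=\mathrm{dist}(x_i,J)/2$, the case $R=0$ being trivial. The sum over $i$ is at most $C|J|$ because the sites have bounded density.

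For (iii), at most $CmR^d$ sites lie within distance $R\ge1$ of a changed response, and each contributes at most $C$. By (i), the other sites contribute at most $Cn\exp\{-cR^{1/(d+1)}\}$ in expectation, even after taking the supremum over $z$. Take $R=\{C\log(en/m)\}^{d+1}$. ∎

**Lemma 4.** *Assume (C4). For every $r\ge1$, $A\subset V$, $\theta\in\Theta$ and derivative $\partial^\alpha$ in $\theta$ of order one to three,*
$$\|\partial^\alpha\log p_\theta(y_A)\|_{L^r(P_\theta)}\le C_r|A|^3,\qquad\|\nabla\log p_\theta(y)\|_{L^r(P_\theta)}\le C_r\sqrt n.$$
*Moreover, for each fixed $U$, $E_\theta(p_{\theta_0}/p_\theta)^2$ is bounded over $|\theta-\theta_0|\le U/\sqrt n$ and large $n$.*

*Proof.* Consider first the complete data $(f_A,y_A)$. Each derivative of their log-likelihood is the sum of a constant of size $O(|A|)$, a Gaussian quadratic form with bounded operator norm, and $|A|$ independent terms of logarithmic growth in $\varepsilon_i$. Its $L^r$ norm is thus $O(|A|)$. The first derivative is centred, so its norm is $O(|A|^{1/2})$.

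The ratio $\partial^\alpha p_\theta(y_A)/p_\theta(y_A)$ is the conditional expectation of the corresponding complete-data ratio. Jensen's and Hölder's inequalities give the first two bounds. For $\theta$ near $\theta_0$, direct calculation for the Gaussian and t factors bounds the second moment of the complete-data likelihood ratio by $\exp(Cn|\theta-\theta_0|^2)$. Jensen's inequality gives the last claim. ∎

**Proof of Theorem 3.** Put $Z_n(u)=p_{\theta_0+u/\sqrt n}(y)/p_{\theta_0}(y)$ and $\Delta_n=n^{-1/2}\nabla\log p_{\theta_0}(y)$. By Lemma 4, $\mathcal I_n/n$ is bounded. It suffices to argue along subsequences on which $\mathcal I_n/n\to\mathcal J$.

*Step 1: local asymptotic normality.* Take $R=\log^2n$ and $l_i(\theta)=\log p_\theta(y_i|y_{A_i})$, with $A_i$ as in Theorem 1(iii). The number $\delta=\{\log\coth(\kappa R)\}^{1/2}$ decays faster than any power of $n$. Let
$$s_i=\nabla l_i(\theta_0),\qquad s_i^*=\nabla\log p_{\theta_0}(y_i|y_{<i}).$$
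We claim that
$$\|s_i-s_i^*\|_2\le n^C\delta^{1/2}.\tag{S.7}$$
Fix $i$, and compare the densities $g_\theta=p_\theta(y_{\le i})$ and $\bar g_\theta=p_\theta(y_{<i})e^{l_i(\theta)}$. Let $G(\theta)=g_\theta^{1/2}-\bar g_\theta^{1/2}$, with norms in Lebesgue $L^2$. The proof of Theorem 1(iii) gives $\|G(\theta)\|\le\delta$ for all $\theta$. Under both densities, $y_{<i}$ and $y_{A_i\cup\{i\}}$ have their model laws. So Lemma 4 bounds the second derivatives of $G$ in norm by $n^C$. Taylor's formula with step $\delta^{1/2}$ then gives $\|\nabla G(\theta_0)\|\le n^C\delta^{1/2}$. At $\theta_0$,
$$(s_i^*-s_i)\,g^{1/2}=2\nabla G-G\,\nabla\log\bar g.$$
Since $G^2\le g+\bar g$, the Cauchy–Schwarz inequality bounds the squared norm of the last term by $\delta\{\int|\nabla\log\bar g|^4(g+\bar g)\}^{1/2}\le n^C\delta$. This proves (S.7).

The derivatives of $l_i$ depend only on sites within distance $R$ of $x_i$. By Lemma 4, each of their moments is bounded by a power of $\log n$. Lemma 2(c) then shows that the entries of $\sum_is_is_i^\top$ and $\sum_i\nabla^2l_i(\theta_0)$ have variance at most $n(\log n)^C$. We also have $E\nabla^2l_i(\theta_0)=-Es_is_i^\top$ and $\mathcal I_n=\sum_iEs_i^*s_i^{*\top}$. With (S.7), this gives
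$$\frac1n\sum_is_i^*s_i^{*\top}\xrightarrow{P}\mathcal J,\qquad-\frac1n\sum_i\nabla^2l_i(\theta_0)\xrightarrow{P}\mathcal J,\qquad\frac1nE\max_i|s_i^*|^2\to0.$$
The $s_i^*$ are martingale differences. The first and third limits are the hypotheses of the central limit theorem of McLeish (1974), so $\Delta_n\to N(0,\mathcal J)$ in law.

Let $\theta=\theta_0+u/\sqrt n$ with $u$ fixed. By Theorem 1(iii), $\log p_\theta(y)-\sum_il_i(\theta)\to0$ in $P_\theta$-probability. By the last claim of Lemma 4, this also holds under $P_{\theta_0}$. Expand $\sum_il_i(\theta)$ to second order about $\theta_0$. Lemma 4 and the Cauchy–Schwarz inequality bound the mean absolute integral remainder by $n^{-1/2}(\log n)^C$. Hence
$$\log Z_n(u)=u^\top\Delta_n-\tfrac12u^\top\mathcal Ju+o_P(1).\tag{S.8}$$

*Step 2: separation of parameters.* We show that
$$E_{\theta_0}Z_n(u)^{1/2}\le2e^{-c|u|^2}\qquad\text{for all }u\in\sqrt n(\Theta-\theta_0).\tag{S.9}$$
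Put $v=K_{ii}$ and $a=\sigma\sqrt\nu$. The characteristic function of the t law, written with the integral formula for the modified Bessel function, gives for $t>0$
$$\psi_t:=E\cos(ty_i)=c(\nu)\,e^{-vt^2/2-at}(at)^{(\nu-1)/2}\int_0^\infty e^{-w}\Big\{w\Big(1+\frac w{2at}\Big)\Big\}^{(\nu-1)/2}dw.$$
So $\log\psi_t=-vt^2/2-at+\frac12(\nu-1)\log t+O(1)$ as $t\to\infty$, and the first derivatives of the remainder in $(v,a,\nu)$ are also bounded. The functions $\psi_t$ therefore separate points and tangent vectors of the parameter $(v,\nu,\sigma)$. By compactness, there is a finite set $F$ containing 1 such that $(\psi_t)_{t\in F}$ has a Lipschitz inverse on the relevant compact box. Also, for $i\ne j$,
$$K_{ij}=\log\frac{E\cos(y_i-y_j)}{E\cos y_i\;E\cos y_j},$$
and these three expectations are bounded away from zero.

Let $g_\alpha$ run over $\cos(ty_i)$ with $t\in F$, and over $\cos(y_i-y_j)$ with $i\ne j$ and $|x_i-x_j|\le\Lambda$. Put $b_\alpha=E_\theta g_\alpha-E_{\theta_0}g_\alpha$ and $S=\sum_\alpha b_\alpha^2$. The preceding facts and (C4) give $S\ge cn|\theta-\theta_0|^2$.

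The $g_\alpha$ split into a bounded number of families, each involving disjoint sets of sites. By Hölder's inequality, Lemma 2(b) and Hoeffding's lemma, $T=\sum_\alpha b_\alpha g_\alpha$ satisfies $Ee^{t(T-ET)}\le e^{Ct^2S}$ under both parameters. Its two means differ by $S$. The test that thresholds $T$ at their midpoint thus has both error probabilities at most $e^{-cS}$. The left side of (S.9) is at most the sum of their square roots, which proves (S.9).

By (S.8), (S.9) and Fatou's lemma, $e^{-u^\top\mathcal Ju/8}\le2e^{-c|u|^2}$ for all $u$. So the eigenvalues of every limit $\mathcal J$ are bounded below by a positive constant.

*Step 3: the estimator.* This step follows the method of Ibragimov and Has'minskii (1981). Fix $r>\max(2,\dim\theta)$ and let $W=Z_n^{1/r}$. By Lemma 4 and (S.9),
$$EW(u)^r=1,\qquad E|\nabla W(u)|^r\le C,\qquad EW(u)\le Ce^{-c|u|^2}.$$
Divide $\sqrt n(\Theta-\theta_0)$ into boxes with sides between 1 and 2. On each box, the Gagliardo–Nirenberg inequality gives $\sup W\le C(\|W\|_{L^r}+\|\nabla W\|_{L^r})^\gamma\|W\|_{L^1}^{1-\gamma}$ for a fixed $\gamma\in(0,1)$. Take expectations, use Hölder's inequality and sum over boxes to obtain
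$$E\sup_{|u|\ge U}W(u)\le Ce^{-cU^2}.$$
The point $\hat u=\sqrt n(\hat\theta_n-\theta_0)$ satisfies $Z_n(\hat u)\ge\min\varpi/\max\varpi$. Therefore $\hat u=O_P(1)$.

By Morrey's inequality, $W$ is stochastically equicontinuous on compact sets, so (S.8) holds uniformly on them. On such sets, $\varpi(\theta_0+u/\sqrt n)/\varpi(\theta_0)\to1$ uniformly as well. Maximizing the quadratic in (S.8) gives $\hat u=\mathcal J^{-1}\Delta_n+o_P(1)$, which completes the proof. ∎
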